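# One random token is worth many layers in a decoder-only Transformer

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Peng and Wu proved unconditional lower bounds for multi-layer decoder-only Transformers that are deterministic and never err. We ask how far such bounds extend to models that use randomness. The answer depends on whether the randomness arrives before or after the prompt.

For every fixed $\varepsilon>0$ we give a total Boolean function on $n$ tokens, a polynomial identity test, with two properties. If one uniformly random token precedes the prompt, a three-layer decoder of width $O(\log^2 n)$ computes it with small one-sided error. Without that token, a decoder of any constant depth $L$ needs width $n^{\Omega(\varepsilon/L)}$ or a chain of thought of $n^{1-\varepsilon}$ tokens, however the chain is sampled.

We draw three consequences. (1) At polylogarithmic width, removing the random token raises the depth from $3$ to $\Theta(\log n/\log\log n)$. (2) A task can be this hard to solve exactly and yet be easy for two layers under every input distribution. (3) Moving a one-token question from the start of a prompt to its end can take a task from exactly solvable in three layers to hard on average at every constant depth.

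The proof turns a sampled verifier into a test that correlates with the value being verified. It then bounds the correlation by removing one player and one epoch at a time from an autoregressive communication protocol.

## 1 Introduction

A decoder-only Transformer reads its prompt under a causal mask and then generates tokens one at a time. Chen, Peng and Wu [CPW24] showed that the mask makes unconditional lower bounds possible at every constant depth. They proved that an $L$-layer decoder needs width $n^{2^{-O(L)}}$ to compose $L$ functions given in a prompt of $n$ tokens. Their theorem, like the later ones built on it [YHL+26, ADKS26], concerns a deterministic model that answers every prompt correctly.

Language models are randomized, and they make mistakes. For polynomial-size circuits this distinction does not matter. Randomness can be removed [Adl78], so a function that is hard in the worst case is also hard under some distribution [Yao77]. *Can exact lower bounds for decoders always be strengthened in the same way?* We construct an example showing that they cannot.

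**Seeds and samples.** Randomness can enter a decoder in two places. Usually the prompt is processed deterministically and the generated tokens are *sampled*. Alternatively, a random *seed* can be written in front of the prompt. The seed carries no information about the input, but every position can see it. We show that sampling cannot substitute for it.

**Width.** As in [CPW24], a decoder has $L$ layers and $H$ heads per layer, each of dimension $d$, and works at precision $p$. We call $Hdp$ its *width*.

### 1.1 Our result

The task $\mathsf{IdTest}_{n,k}$ presents a forest of binary trees with $k$ levels, a polynomial $f_v$ at each node $v$, and a claimed polynomial $g$. It asks whether
$$\sum_{\text{root-to-leaf paths }P}\ \prod_{v\in P} f_v(X)\;=\;g(X).$$
There is no promise on the input; see Definition 2.1. Throughout, $k_0\le k\le(\log n)/3$, where $k_0$ is a sufficiently large absolute constant.

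**Theorem 1.1 (A seed cannot be replaced by sampling).**

1. *A three-layer decoder of width $O(k\log n)$ solves $\mathsf{IdTest}_{n,k}$ without chain of thought when a uniformly random token of $O(k)$ bits precedes the prompt. It accepts every true identity, and it accepts each false one with probability at most $2^{-k}$.*
2. *Consider an $L$-layer decoder with no seed and with*
$$Hdp\le \frac{2^{k/(L+1)}}{700(L+1)^3}.$$
*Every randomized decoding procedure that uses it to solve $\mathsf{IdTest}_{n,k}$, with error at most $1/3$ on each prompt, generates more than $n/5^k$ tokens in the worst case.*

The decoding procedure in Part 2 has unlimited randomness and computing power. It covers temperature sampling, majority voting, beam search and backtracking (Section 2.1).

**Choice of $k$.** Taking $k=\lfloor(\varepsilon/3)\log n\rfloor$ gives the statement in the abstract. Taking $k=\lceil(\log\log n)^2\rceil$ gives a seed of only $O((\log\log n)^2)$ bits. Without it, every decoder of constant depth and polylogarithmic width needs $n^{1-o(1)}$ sampled tokens. This length is nearly optimal, since a decoder can sample a seed, copy the prompt after it, and apply Part 1 to the copy.

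**Why equality is not enough.** The usual example of the power of randomness is string equality. It is hard for one deterministic layer, but two layers already solve it at small width [BHBK24], because the tokens of the second string share the work of comparison. To separate at every depth, we must show that the combined work of all $n$ prompt positions is of no use unless it is randomized.

### 1.2 Applications

#### Application 1: A depth–randomness tradeoff

The lower bound has a matching deterministic construction, so we can say how many layers the seed saves.

**Corollary 1.2.** *Let $k=\lfloor(\log n)/3\rfloor$, and allow no chain of thought. With a seed, three layers of width $O(\log^2n)$ solve $\mathsf{IdTest}_{n,k}$. Without a seed, $\Theta(\log n/\log\log n)$ layers are necessary and sufficient at polylogarithmic width, and the optimal width at every sufficiently large constant depth $L$ is $n^{\Theta(1/L)}$.*

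#### Application 2: Exact and approximate computation

Fixing the seed gives a deterministic decoder that is almost always right.

**Corollary 1.3.** *For every distribution on prompts and every integer $t\ge1$, some deterministic two-layer decoder of width $O(tk\log n)$ solves $\mathsf{IdTest}_{n,k}$ with error at most $2^{-kt}$. In particular, any list of fewer than $2^{kt}$ prompts is answered perfectly by one such decoder.*

Thus the hardness in Corollary 1.2 is invisible to every fixed benchmark of quasipolynomial size. This does not show that the composition task of [CPW24] is easy on average. It shows that no general argument can upgrade exact lower bounds for decoders to distributional ones.

#### Application 3: Question first and question last

In the task $\mathsf{Eval}_{n,k}$, a prompt for $\mathsf{IdTest}_{n,k}$ comes with a one-token *question* $r$. The answer is the difference between the two sides of the identity at $X=r$.

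**Theorem 1.4.** *If the question comes first, a three-layer decoder of width $O(k\log n)$ solves $\mathsf{Eval}_{n,k}$ exactly. If it comes last, a three-layer encoder of that width does.*

*For every $L$ there is a distribution on question-last inputs under which every $L$-layer decoder that generates at most $n/4^k$ tokens is correct with probability*
$$O\big(L^3\cdot Hdp\cdot 2^{-k/(L+1)}\big).$$

The encoder–decoder separation of [CPW24] compares $O(\log L)$ layers with $L$ layers on exact computation. Here the encoder has three layers for every $L$, and the decoder fails on almost all inputs, even with a long chain of thought.

### 1.3 Technique overview

**Using the seed.** The seeded decoder evaluates both sides at a random point. Each polynomial has $2^k$ coefficients, so evaluation shrinks the instance by a factor of $2^k$. The positions near the end of the prompt are then numerous enough to handle one path each.

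**From verifying to correlating.** Let $\Phi$ be the left side of the identity. The error of a sampling decoder can be reduced by repeating only the generation, with no change to the computation on the prompt. The claim $g$ is short, so we can afford to make the error smaller than the inverse of the number of possible claims. A weighted sum of acceptance probabilities, taken over all claims, then approximates any character of $\Phi$.

**Bounding the correlation.** We show that no such approximation exists. We assign $L+1$ well-separated levels of the forest to $L+1$ players. The Cauchy–Schwarz inequality eliminates whatever the earlier players compute in the final epoch, at the price of duplicating the last player. We remove both copies by enumerating the messages they receive. What remains is an instance with one player and one epoch fewer. Its last level is much larger, which pays for the enumeration.

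A seeded decoder escapes at the amplification step. Running it with many seeds multiplies the width at every prompt position, and the enumeration becomes too expensive.

### 1.4 Related work

**Lower bounds for decoders.** We take from [CPW24] the autoregressive communication model, its simulation of Transformers, and the idea of using blocks of rapidly decreasing size. Their proof constructs indistinguishable inputs. It was adapted to hybrid attention by Ye et al. [YHL+26] and applied to quantum separations by Arunachalam et al. [ADKS26], who leave a bounded-error version of their separation open.

**Randomness and order.** Von Oswald et al. [OKAS24] give Transformers a random seed and find experimentally that they learn to use it against worst-case inputs. Xu and Sato [XS25] separate sampled chain of thought from latent reasoning under a complexity assumption. Ok and Lee [OL26] document the effect of prompt order under causal attention. We know of no earlier proof that a seed is more powerful than sampling.

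**Communication complexity.** Evaluation at a random point is the classical identity test [Sch80]. Iterated Cauchy–Schwarz comes from Babai, Nisan and Szegedy [BNS92], and functions with one tree level per player appear in [VW09]. The claim $g$ plays the role of Merlin's message in the inner product protocol of Aaronson and Wigderson [AW09]. Amplifying and then enumerating witnesses is the standard route to Merlin–Arthur lower bounds [Kla03]. For two parties, private coins simulate public coins at logarithmic cost [New91]. Theorem 1.1 shows that decoders have no comparable simulation of early coins by late ones.

## 2 Preliminaries

**Notation.** Logarithms are in base two. For a prime $q$ and $a\in\mathbb F_q$, let $\chi(a)=\exp(2\pi\mathrm i a/q)$. The *weight* of a vector is its number of nonzero entries.

### 2.1 Transformer

We use the architecture of [CPW24], with the residual connection and the rounding made explicit. Assume $p\ge\log n$. Let $\mathbb D$ be the set of multiples of $2^{-p}$ in $[-2^p,2^p]$, and let $[\cdot]$ round to a nearest element of $\mathbb D$.

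Position $i$ has states $x_i^{(0)},\dots,x_i^{(L)}\in\mathbb D^{dH}$. The state $x_i^{(0)}$ is an arbitrary function of the token and its position. In layer $\ell$, each head forms $\mathsf{qry}_i,\mathsf{key}_i,\mathsf{val}_i\in\mathbb D^d$ as rounded linear images of $x_i^{(\ell-1)}$. It returns
$$\left[\frac{\sum_{t\le i}w_{it}\,\mathsf{val}_t}{\sum_{t\le i}w_{it}}\right],\qquad w_{it}=\big[\exp\langle \mathsf{qry}_i,\mathsf{key}_t\rangle\big].\tag{1}$$
The sums are exact, and $0/0=0$. The state $x_i^{(\ell)}$ is an arbitrary function (the MLP) of $x_i^{(\ell-1)}$ and the head outputs. An encoder sums over all $t$.

A *decoding procedure* is a randomized algorithm that initially sees only the top-layer state of the last prompt token. It may repeatedly append a token of its choice and see that token's top-layer state, or delete the last appended token still present. It ends by giving an answer. Its *cost*, the number of generated tokens, is the largest number of append operations in any run. Running a procedure of cost $T$ independently $R$ times costs at most $RT$.

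### 2.2 Identity testing

Set
$$M=2^k,\qquad b=\lfloor n/4^k\rfloor\ge2^k,$$
and let $q$ be the least prime congruent to $1$ modulo $8^k$. Linnik's theorem [Lin44] states that the least prime congruent to $1$ modulo $m$ is $m^{O(1)}$. Hence $8^k<q\le2^{O(k)}$.

**Definition 2.1 ($\mathsf{IdTest}_{n,k}$).** Take $b$ perfect binary trees with levels $1,\dots,k$. The roots form level $1$, so level $t$ has $b2^{t-1}$ nodes. Each node $v$ carries a polynomial $f_v\in\mathbb F_q[X]$ of degree less than $M$. Define
$$\Phi=\sum_{\text{root-to-leaf paths }P}\ \prod_{v\in P}f_v .$$
Given also $g\in\mathbb F_q[X]$ of degree less than $kM$, decide whether $\Phi=g$.

The prompt lists the polynomials of level $k$, then those of level $k-1$, and so on down to level $1$. It ends with $g$. Each coefficient is one token. This takes fewer than $b4^k$ tokens, and blanks at the front bring the length to $n$. We call everything before $g$ the *body*.

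In $\mathsf{Eval}_{n,k}$, the question is an element $r\in\mathbb F_q$ and the answer is $\Phi(r)-g(r)$.

## 3 The Autoregressive Communication Model

We recall the model of [CPW24].

> **Setting.** There are $J$ players and a bandwidth $B$. Player $j$ holds a block of $m_j$ tokens. The blocks appear in the order $J,J-1,\dots,1$.
>
> **Communication.** The initial state $X_j^{(0)}$ of player $j$ is its block. In epoch $\ell$, player $j$ receives $Bm_j$ bits from each player $i>j$. This message is an arbitrary function of $X_j^{(\ell-1)}$ and $X_i^{(\ell-1)}$. The new state $X_j^{(\ell)}$ consists of $X_j^{(\ell-1)}$ and the messages received.

The state of player $j$ never depends on the inputs of players $1,\dots,j-1$. Consequently, players $j,\dots,J$ run a protocol by themselves.

**Definition 3.1 (Test).** Fix a protocol. An *$\ell$-epoch test* on players $j,\dots,J$ is a function of their inputs of the form
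$$\prod_{i=j}^J\phi_i\big(X_i^{(\ell)}\big),$$
where each $\phi_i$ takes values in $\{0,1\}$.

The product of two $\ell$-epoch tests for the same protocol is again such a test.

### 3.1 Decoding procedures are sums of tests

A *reader* is a deterministic decoding procedure that starts right after the body and sees only the states of tokens it appends. It can supply a claim $g$ by appending it, at cost $kM$.

**Lemma 3.2.** *Fix an $L$-layer decoder and a partition of the body into $J$ consecutive blocks. There is an $(L-1)$-epoch protocol of bandwidth $B=14Hdp$ with the following property. For every reader of cost $U$ and every output $o$, the indicator that the reader outputs $o$ is a sum of at most $2^{LJBU}$ tests with $L-1$ epochs.*

*Proof.* The contribution of one block to the numerator and denominator of (1) consists of $d+1$ numbers. Each is a multiple of $2^{-2p}$ of absolute value at most $2^{3p}$, and so takes at most $7p$ bits. The contributions for all heads at one position therefore fit in $B$ bits.

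In epoch $\ell$, each player receives these contributions, for layer $\ell$ and for each of its positions, from every earlier block. It adds the contributions of its own block and applies the MLP. By induction, $X_j^{(\ell)}$ determines the states of block $j$ in layers $0,\dots,\ell$.

Now consider a token appended by the reader. In each of the $L$ layers it needs a $B$-bit reply from each of the $J$ players. Player $j$'s reply is a function of $X_j^{(L-1)}$ and the token's state in the preceding layer. The states of appended tokens, and all moves of the reader, are determined by earlier replies.

The reader is thus a decision tree of depth at most $LJU$. Each node has at most $2^B$ children and branches on a function of a single state $X_j^{(L-1)}$. Reaching a given leaf is an $(L-1)$-epoch test. Sum over the leaves with output $o$. ∎

## 4 Autoregressive Communication Lower Bound

Fix an $L$-layer decoder.

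**Parameters.** Let
$$J=L+1,\qquad B=14Hdp,\qquad s=\Big\lfloor\frac{k-1}{J}\Big\rfloor,\qquad K=2^s,\qquad \eta=\frac{24J^3B}{K}.$$
Since $s\ge k/J-1$,
$$\eta\le672\,J^3\cdot Hdp\cdot2^{-k/J}.\tag{2}$$
We assume $\eta\le1$, which holds under the hypothesis of Theorem 1.1(2). In particular, $K\ge12$ and $J<k$.

**The hard distribution.** Under $\mu$, the polynomials at levels $1+s,1+2s,\dots,1+Js$ are independent and uniform. All other polynomials in the body equal $1$.

Let $I=\{0,\dots,M-1\}\subseteq\mathbb F_q$. For $a\in\mathbb F_q^I$ and a polynomial $h$, write $\langle a,h\rangle=\sum_{r\in I}a_rh(r)$.

**Lemma 4.1 (Correlation bound).** *Let $a\in\mathbb F_q^I$ have weight at least $\eta M$. For every reader of cost at most $12bM$ and every output $o$,*
$$\Big|\mathbb E_{\mu}\big[\mathbf 1[\text{the reader outputs }o]\cdot\chi(\langle a,\Phi\rangle)\big]\Big|\le2^{-bM}.$$

We first deduce the lower bound from this lemma.

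*Proof of Theorem 1.1(2).* Suppose a procedure of cost $T\le n/5^k$ has error at most $1/3$ on every prompt. There are
$$W=q^{kM}=2^{O(k^2M)}$$
possible claims $g$. Taking the majority of $R=O(k^2M)$ independent runs reduces the error to at most $1/(2W)$. Let $A(x,g)$ be the probability that this amplified procedure accepts the body $x$ with the claim $g$.

Let $a$ be the all-ones vector, and define
$$Z(x)=\sum_g A(x,g)\,\chi\big(\langle a,\Phi_x\rangle-\langle a,g\rangle\big).$$
Since $\deg\Phi_x<kM$, exactly one claim is true. Its term is within $1/(2W)$ of $1$, and every other term has absolute value at most $1/(2W)$. So $|Z(x)-1|\le1/2$ for every $x$, and
$$|\mathbb E_\mu Z|\ge1/2.$$

On the other hand, fix $g$ and the coins of the amplified procedure. Appending $g$ and then running the procedure is a reader of cost at most $kM+RT$. Because $n\le2b4^k$,
$$kM+RT\le bM+O\big(k^2(4/5)^k\big)\,bM\le12bM$$
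for $k\ge k_0$. Apply Lemma 4.1, average over the coins, and sum over $g$. This gives
$$|\mathbb E_\mu Z|\le W2^{-bM}<1/2,$$
where the last step uses $b\ge2^k$ and $k\ge k_0$. This is a contradiction. ∎

### 4.1 Bounding the correlation via induction

We derive Lemma 4.1 from a statement about multilinear forms on forests.

Let $V_1,\dots,V_J$ be the levels of a forest in which every node outside $V_J$ has exactly $K$ children. Player $j$ holds a uniform vector $z_j\in\mathbb F_q^{V_j}$, independently of the other players. For $v\in V_J$, let $v_j$ be its ancestor in $V_j$, with $v_J=v$. For $\alpha\in\mathbb F_q^{V_j}$, define
$$F_\alpha(z_j,\dots,z_J)=\sum_{v\in V_J}\alpha(v_j)\prod_{i=j}^Jz_i(v_i).$$

**Lemma 4.2 (Main Lemma).** *Let $J\ge2$, $K\ge12$, $q\ge22J$ and $\sigma\ge J$. Fix a protocol with $J-2$ epochs in which each player $j<J$ receives a total of*
$$c_j\le\frac{\sigma K^j}{12J}$$
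*bits. For every $\alpha\in\mathbb F_q^{V_1}$ of weight at least $\sigma$ and every $(J-2)$-epoch test $\phi$,*
$$\big|\mathbb E[\phi\cdot\chi(F_\alpha)]\big|\le2^{-\sigma/J}.$$

*Proof of Lemma 4.1.* Cut the body immediately before level $1+js$, for each $j=1,\dots,J-1$. Each of the resulting $J$ blocks contains exactly one random level. For $j<J$, block $j$ lies within levels $1,\dots,1+js$, so it has fewer than $2bK^jM$ tokens. Take the protocol of Lemma 3.2, which has $L-1=J-2$ epochs.

Let $V_j$ consist of the pairs $(v,r)$ with $v$ at level $1+js$ and $r\in I$. For $j>1$, the parent of $(v,r)$ is $(u,r)$, where $u$ is the ancestor of $v$ that lies $s$ levels nearer the root. Set $z_j(v,r)=f_v(r)$.

Evaluation on $I$ is a bijection between polynomials of degree less than $M$ and $\mathbb F_q^I$. Hence the $z_j$ are independent and uniform, and $z_j$ determines block $j$.

Each node at level $1+Js$ has $2^{k-1-Js}$ leaves in its subtree. Therefore
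$$\langle a,\Phi\rangle=F_\alpha,\qquad\text{where }\ \alpha(v,r)=2^{k-1-Js}a_r\ \text{ for }(v,r)\in V_1.$$
Level $1+s$ has $bK$ nodes and $q$ is odd, so the weight of $\alpha$ is at least
$$\sigma:=bK\cdot\eta M=24J^3BbM.$$
Player $j<J$ receives at most $J^2B\cdot2bK^jM=\sigma K^j/(12J)$ bits. Also $q>8^k\ge22J$ and $\sigma\ge J$. By Lemma 4.2, every test has correlation at most $2^{-24J^2BbM}$ with $\chi(F_\alpha)$.

By Lemma 3.2, the reader's indicator is a sum of at most $2^{12J^2BbM}$ tests. Its correlation is thus at most $2^{-12J^2BbM}\le2^{-bM}$. ∎

It remains to prove Lemma 4.2. Define
$$\sigma_1=\sigma,\qquad\sigma_{j+1}=K(1-1/J)\,\sigma_j.$$
Since $K\ge12$ and $(1-1/J)^{J-1}\ge1/3$, for every $j<J$ we have
$$\sigma_j\ge J,\qquad\sigma_{j+1}\ge6\sigma_j,\qquad c_j\le\frac{\sigma_{j+1}}{4J}.\tag{3}$$

For $j<J$, let $D_j$ be the maximum of $|\mathbb E[\phi\cdot\chi(F_\alpha)]|$ over all $\alpha\in\mathbb F_q^{V_j}$ of weight at least $\sigma_j$ and all $(J-1-j)$-epoch tests $\phi$ on players $j,\dots,J$. We prove by downward induction on $j$ that
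$$D_j\le2^{-\sigma_j/J}.\tag{4}$$
The case $j=1$ is the lemma.

**Duplicating the last player.** Both steps of the induction start from the same inequality. Fix $\alpha$ and $\phi$ as in the definition of $D_j$. Write $\ell=J-1-j$, $z=z_j$ and $y=(z_{j+1},\dots,z_J)$.

The states of players $i>j$ do not depend on $z$. So $\phi=G(y)\psi(z,y)$, where $G$ takes values in $\{0,1\}$ and $\psi(z,y)=\phi_j(X_j^{(\ell)})$. By Cauchy–Schwarz,
$$\begin{aligned}
\big|\mathbb E[\phi\cdot\chi(F_\alpha)]\big|^2
&\le\mathbb E_y\Big|\mathbb E_z\big[\psi(z,y)\chi(F_\alpha(z,y))\big]\Big|^2\\
&\le\mathbb E_{z,z'}\Big|\mathbb E_y\big[\psi(z,y)\psi(z',y)\chi(F_\beta(y))\big]\Big|.
\end{aligned}\tag{5}$$
Here $z'$ is an independent copy of $z$, and $\beta\in\mathbb F_q^{V_{j+1}}$ is given by
$$\beta(v)=\alpha(u)\big(z(u)-z'(u)\big),\qquad u\text{ the parent of }v.$$
With this choice, $F_\alpha(z,y)-F_\alpha(z',y)=F_\beta(y)$.

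### 4.2 The initial step

Let $j=J-1$. There are no epochs, so $\psi$ does not depend on $y$. The form $F_\beta(y)=\sum_v\beta(v)z_J(v)$ is linear, so the inner expectation in (5) vanishes unless $\beta=0$.

That event requires $z$ and $z'$ to agree on the support of $\alpha$, which has probability at most $q^{-\sigma_{J-1}}$. Hence
$$D_{J-1}\le q^{-\sigma_{J-1}/2}\le2^{-\sigma_{J-1}/J}.$$

### 4.3 Inductive step

Let $j\le J-2$, so that $\ell\ge1$, and assume (4) for $j+1$.

#### Step 1: The new form has large weight

Let $w\ge\sigma_j$ be the weight of $\alpha$. The weight of $\beta$ is $K$ times the number of coordinates in the support of $\alpha$ where $z$ and $z'$ differ. If it is below $\sigma_{j+1}$, then $z$ and $z'$ agree on at least $t=\lceil w/J\rceil$ of these coordinates. Since $q\ge22J>8eJ$, the probability of this is at most
$$\binom wt q^{-t}\le\Big(\frac{eJ}{q}\Big)^t\le2^{-3\sigma_j/J}.\tag{6}$$

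#### Step 2: Removing the last player

Fix $z$. Let $\tau=(\tau_{t,i})_{t\le\ell,\ i>j}$ be a candidate list of the messages that player $j$ receives. There are at most $2^{c_j}$ such lists.

Player $j$ receives $\tau$ exactly when the following holds for every $i>j$ and every $t\le\ell$:

> Given its own state $X_i^{(t-1)}$, and given $(z,\tau_{<t})$ as the state of player $j$, player $i$ sends $\tau_{t,i}$ in epoch $t$.

This equivalence follows by induction on $t$. With $z$ and $\tau$ fixed, the conditions on player $i$ depend only on $X_i^{(\ell-1)}$. So the event that player $j$ receives $\tau$ is an $(\ell-1)$-epoch test on players $j+1,\dots,J$.

The value $\psi(z,y)$ is determined by $z$ and the list received. Thus $\psi(z,\cdot)$ is a sum of at most $2^{c_j}$ such tests, and $\psi(z,\cdot)\psi(z',\cdot)$ is a sum of at most $2^{2c_j}$ of them. Note that $\ell-1=J-1-(j+1)$. Whenever $\beta$ has weight at least $\sigma_{j+1}$, the inner expectation in (5) therefore has absolute value at most
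$$2^{2c_j}D_{j+1}\le2^{-\sigma_{j+1}/(2J)}\le2^{-3\sigma_j/J},\tag{7}$$
by the induction hypothesis and (3).

#### Step 3: Completing the induction

For the remaining pairs $(z,z')$, bound the inner expectation by $1$. Combining (5), (6) and (7) gives
$$D_j^2\le2\cdot2^{-3\sigma_j/J}\le2^{-2\sigma_j/J},$$
because $\sigma_j\ge J$. This proves (4) and Lemma 4.2. ∎

## A Missing proofs from Section 1

**Summing head.** We use a variant of the retrieval head of [CPW24]. Suppose each position $t$ carries an integer label $\lambda_t$ and an integer value or vector of values. Suppose position $i$ carries a target label $\theta_i$. All these integers are $n^{O(1)}$ in absolute value. Take
$$\mathsf{qry}_i=(p+2)(-\theta_i^2,\,2\theta_i,\,-1),\qquad\mathsf{key}_t=(1,\,\lambda_t,\,\lambda_t^2).$$
The preceding MLP, or the embedding, prepares these coordinates.

The score is $-(p+2)(\theta_i-\lambda_t)^2$, so the rounded weight is $1$ on matching labels and $0$ elsewhere. The head returns the average of the matching values to within $2^{-p}$. In all our uses, the number of matches is determined by $i$. For a suitable $p=O(\log n)$, the MLP therefore recovers the exact sum. With distinct labels, the head fetches the value at a single position.

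**Work areas.** The *work area* of a node $v$ consists of the $M$ positions immediately after the coefficients of $f_v$. These positions hold the next polynomial in the prompt or, for the last root, the first $M$ coefficients of $g$. Work areas are disjoint and appear in the same order as their nodes.

**Proof of Theorem 1.1(1).** The seed is a uniform $r\in\mathbb F_q$. Each tree has $2^{k-1}\le M$ root-to-leaf paths. Assign them to distinct positions in the work area of its root.

- *Layer 1.* Every position fetches $r$. A position holding the coefficient $c$ of $X^i$ computes $cr^i\bmod q$, and labels this value with the name of its polynomial.
- *Layer 2.* The position assigned to a path $P$ uses $k$ summing heads to obtain $f_v(r)$ for all $v\in P$. All these polynomials precede it. Its MLP multiplies the values modulo $q$.
- *Layer 3.* The last position uses one head to sum the path products and another to sum the terms of $g(r)$. It accepts if $\Phi(r)-g(r)=0$.

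Here $H=k$, $d=O(1)$ and $p=O(\log n)$. True identities are always accepted. If $\Phi\ne g$, then $\Phi-g$ has fewer than $kM$ roots, so the acceptance probability is at most $kM/q\le2^{-k}$. ∎

**Proof of Corollary 1.2.** By Theorem 1.1(2), a decoder with no seed and no chain of thought has width $\Omega(n^{1/(3L+3)}/L^3)$. At polylogarithmic width this forces $L=\Omega(\log n/\log\log n)$. For the upper bounds, apply Proposition B.1 with $u=\lceil\log\log n\rceil$ and with $u=\Theta(k/L)$, respectively. ∎

**Proof of Corollary 1.3.** A fixed point $r$ can be built into the embedding, which removes Layer 1. Run the remaining two layers at $t$ points in parallel, and accept if all the checks pass.

With independent uniform points, each prompt is answered incorrectly with probability at most $2^{-kt}$. By averaging, some fixed choice of points achieves this error under the given distribution. For the last statement, take the uniform distribution on the list. ∎

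**Proof of Theorem 1.4.** The three layers above compute $\Phi(r)-g(r)$. In an encoder, Layer 1 can fetch $r$ from the last position. This gives both upper bounds.

For the lower bound, draw the body from $\mu$, set $g=0$, and draw $r$ uniformly from $I$. By (2), it suffices to bound the success probability by $3\eta$, so assume $\eta\le1/3$. By averaging, we may also assume that the decoding procedure is deterministic. Let $y_r\in\mathbb F_q$ be its answer to the question $r$.

A reader can obtain all $M$ answers at cost at most $kM+M(n/4^k+1)\le12bM$. For a given $a\in\mathbb F_q^I$, let it output $\sum_ra_ry_r$. Summing Lemma 4.1 over the $q$ possible outputs gives
$$\Big|\mathbb E_\mu\,\chi\Big(\sum_ra_r(\Phi(r)-y_r)\Big)\Big|\le q2^{-bM}\tag{8}$$
whenever $a$ has weight at least $\eta M$.

Let $t=\lceil2\eta M\rceil$, and fix $S\subseteq I$ of size $t$. A uniform $a\in\mathbb F_q^S$ has weight below $t/2$ with probability at most $2^tq^{-t/2}$. Orthogonality of characters and (8) give
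$$\Pr_\mu\big[y_r=\Phi(r)\text{ for all }r\in S\big]
=\mathbb E_{a}\,\mathbb E_\mu\,\chi\Big(\sum_{r\in S}a_r(\Phi(r)-y_r)\Big)
\le2^tq^{-t/2}+q2^{-bM}.$$
There are at most $\min(M^t,2^M)$ sets $S$. So the probability that at least $t$ answers are correct is at most
$$(2M/\sqrt q)^t+q2^{M-bM}\le3\cdot2^{-k/2}\le\eta.$$
Here we used $q>8^k$, $b\ge2^k$ and $K\le2^{k/2}$. Outside this event, the fraction of correct answers is at most $(t-1)/M<2\eta$. The success probability is therefore at most $3\eta$. ∎

## B A matching deterministic decoder

**Proposition B.1.** *For every integer $1\le u\le k$, a deterministic decoder with $O(k/u)$ layers and width $O(2^uk^4\log n)$ solves $\mathsf{IdTest}_{n,k}$ without chain of thought.*

*Proof.* Let $N$ be the least power of two with $N\ge kM$. It divides $8^k$, so $\mathbb F_q$ contains an element $\omega$ of order $N$. We describe a circuit and then place it on the prompt.

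**The circuit.** For a node $v$, let $\Phi_v$ be the sum, over all paths from $v$ down to a leaf, of the product of the polynomials on the path.

1. For every $v$, compute $f_v(\omega^i)$ for all $0\le i<N$. The radix-two fast Fourier transform has $\log N=O(k)$ stages, each with $N$ gates of fan-in two. Merging $u$ consecutive stages at a time leaves $O(k/u)$ stages of fan-in at most $2^u$.
2. Compute $\Phi_v(\omega^i)$ for the nodes at levels $1,1+u,1+2u,\dots$, starting with the deepest of these levels. Each value depends on $f_w(\omega^i)$ for the descendants $w$ at distance less than $u$, including $v$ itself. It also depends on $\Phi_w(\omega^i)$ for the descendants at distance $u$, if there are any. This takes $O(k/u)$ stages of fan-in at most $2^{u+1}$.
3. Sum over the roots to obtain each $\Phi(\omega^i)$. Apply the inverse transform as in Step 1. Since $\deg\Phi<N$, this yields the coefficients of $\Phi$.
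4. Compare the first $kM$ coefficients with those of $g$, and count the mismatches.

Let $\Delta=O(k/u)$ be the total number of stages.

**The placement.** Put the gates of Steps 1 and 2 for a node $v$ in its work area. Use positions $M+1,\dots,2M$ of $g$ as one more work area, for Step 3. Cut each area into $\Delta$ consecutive segments of at least $\lfloor M/\Delta\rfloor$ positions. Spread its gates of stage $t$, of which there are at most $N$, evenly over segment $t$.

In Step 4, compare the $i$-th token of $g$ at its own position if $i>2M$, and $2M$ positions later otherwise. The last position counts the mismatches.

Descendants precede their ancestors in the prompt, so no gate needs a value from a later position. Each position holds $O(N\Delta/M)=O(k^2)$ gates.

**The simulation.** Each position stores its token and the values of its gates, and offers this whole list as its value vector. One layer evaluates one stage, with one head for each input of each gate of bounded fan-in.

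The sum over roots needs only one summing head per gate, because the values $\Phi_v(\omega^i)$ occupy the same offset and the same list entry in every root's work area. The mismatch count also uses a summing head. Thus $H=O(2^uk^2)$, $d=O(k^2)$ and $p=O(\log n)$ suffice. ∎
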